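# The experimental cost of vector-valued safety constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms have recently been extended to constraints $\|g(a)\|\ge c$, where $g$ is an unknown Lipschitz function with values in $\mathbb R^m$. With the available confidence bounds, the number of experiments is multiplied by $m$. We determine the true dependence on $m$, up to logarithmic factors, for every parameter set that is connected at the resolution of the target accuracy $\beta$. The dependence is additive, proportional to $\sqrt m$, and governed by a covering quantity that involves two scales at once. On a $d$-dimensional cube, the optimal number of experiments is of order $\beta^{-(d+2)}+\sqrt m\,(c\beta)^{-(d+2)/2}$. A vector-valued constraint is therefore no more expensive than a scalar one until $m$ reaches about $(c/\beta)^{d+2}$. The algorithm that attains the bound is safe throughout exploration and works with running means.

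## I. Introduction

When a controller is tuned on hardware, every experiment must be safe and every experiment takes time. Algorithms of the SafeOpt family [2], [3] meet the first requirement by measuring only at parameters that earlier data have certified. How many measurements a certificate takes then decides whether they meet the second.

Baumann et al. [1] introduced CoLSafe, a member of this family built on the Nadaraya-Watson estimator. It admits constraints $\|g(a)\|\ge c$ with $g(a)\in\mathbb R^m$. Their example keeps a robot out of a region in space. The same form can require a recorded signal to carry enough energy, or to stay away from a fault signature, and then $m$ is large. CoLSafe estimates the vector $g(a)$ and takes the norm of the estimate. Its confidence radius falls below $\beta$ only after order $m\sigma^2/\beta^2$ measurements near $a$, where $\sigma$ is the noise level. This price recurs in every neighborhood of size $\beta$.

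We ask how much of this price is necessary. Our starting point is that the squared norm can be assembled from inner products between a coarse and a fine local estimate, in such a way that the bias is the *product* of the two bandwidths. The coarse estimates can then be shared among many parameters. This leads to three contributions:

1. We give an estimator of $\|g(a)\|$ that uses only certified parameters, in whatever order they become available.
2. We give a safe learning algorithm with the guarantees of [1], whose number of experiments is the scalar cost plus a term proportional to $\sqrt m$ (Theorem 1).
3. We prove a lower bound for all adaptive learners that matches both terms up to logarithms, separately for each connected parameter set (Theorem 2).

## II. Related work

The safe set expansion and the reachability benchmark that we use come from [2], [3]. Certificates based on a Lipschitz constant are studied in [1], [4], and [5] carries CoLSafe over to Markov decision processes with a scalar constraint. For scalar Lipschitz functions, the order $\beta^{-(d+2)}$ is familiar from bandits in metric spaces [6], and instance-dependent refinements are known [7]. The closest work is [1]. Its Lemma 1 contains the dependence on $m$ described above, while its Lemma 2 is written with the exponent that corresponds to $m=1$. Theorem 2 below shows that no guarantee can be entirely independent of $m$.

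For a single vector, estimating the squared norm is a classical problem [8], [9]. It takes order $\sigma^2/\beta^2+\sigma^2\sqrt m/(c\beta)$ samples to find a norm of size $c$ to accuracy $\beta$. The matching lower bounds use mixtures over random signs [10], as we do. Applying such an estimator at each point of a $\beta$-net already improves on [1]. Section V shows that it remains polynomially suboptimal.

Our formula for combining scales is the two-factor case of Smolyak's construction [11], in the form of the sparse grid combination technique [12]. Hyperbolic truncation and biases of product form also appear in the estimation of nonlinear functionals [13] and of conditional treatment effects [14]. We have not found these ideas applied to the norm of a regression function with high-dimensional response. To our knowledge, the resulting rate, the sampling rule for a growing safe set, and the two-scale lower bound are new.

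## III. Problem setting

We use the setting of [1]. Policies are indexed by a finite set $\mathcal A\subset\mathbb R^d$ with $D=|\mathcal A|$. The reward $f\colon\mathcal A\to\mathbb R$ and the constraint functions $g_i\colon\mathcal A\to\mathbb R^{m_i}$, $i=1,\dots,q$, are unknown. For known thresholds $c_i>0$, the safe parameters are

$$\mathcal S=\{a\in\mathcal A:\ \|g_i(a)\|\ge c_i\text{ for all }i\}.$$

All norms are Euclidean. We put $m=\max_i m_i$ and $c=\min_i c_i$.

**Assumption 1.** The learner is given a nonempty seed $S_0\subseteq\mathcal S$.

**Assumption 2.** Experiment $t$, performed at $a_t$, returns $f(a_t)+\omega_{0,t}$ and $g_i(a_t)+\omega_{i,t}$ for all $i$. With $\mathcal F_{t-1}$ denoting the past, including the choice of $a_t$,

$$\mathbb E[\exp\langle\eta,\omega_{i,t}\rangle\mid\mathcal F_{t-1}]\le\exp(\sigma^2\|\eta\|^2/2)$$

for $i=0,\dots,q$ and every $\mathcal F_{t-1}$-measurable $\eta$.

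**Assumption 3.** The functions $f,g_1,\dots,g_q$ are $L$-Lipschitz.

The constants $\sigma$ and $L$ are known. We fix an accuracy $0<\beta\le\min\{c,\sigma\}$ and a risk $\delta\in(0,1)$. Define

$$R_\beta(S)=S\cup\bigcap_{i=1}^q\big\{a\in\mathcal A:\ \exists a'\in S,\ \|g_i(a')\|-2\beta-L\|a-a'\|\ge c_i\big\},$$

and let $\bar R_\beta(S_0)$ be the union of the iterates of $R_\beta$ on $S_0$.

A learner may be adaptive and randomized. It stops after an almost surely finite number $T$ of experiments and returns $\hat a\in\mathcal A$. We call it *$(\beta,\delta)$-correct* if, on every instance satisfying Assumptions 1–3, the following holds with probability at least $1-\delta$:

$$a_1,\dots,a_T,\hat a\in\mathcal S\qquad\text{and}\qquad f(\hat a)\ge\max_{a\in\bar R_\beta(S_0)}f(a)-2\beta.\tag{1}$$

This is the guarantee of [1, Theorem 1]. We seek the smallest $T$ with which it can be achieved. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$, and $x_+=\max\{x,0\}$.

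*Remark 1.* Under Assumption 2, the noise covariance is unknown and may depend on the past. The bias of a squared sample mean therefore cannot be removed by subtracting a known constant.

## IV. Safe and optimal learning with vector-valued constraints

We first introduce the quantity that determines the cost. We then construct the estimator, place it in a safe learning algorithm, and state the upper and lower bounds. All proofs are in Section VII.

### A. A two-scale covering number

For $j\ge0$, let $\mathcal P_j$ be the partition of $\mathbb R^d$ into the half-open cubes of the lattice $\frac{2^{-j}c}{L\sqrt d}\mathbb Z^d$. We call these the cells of level $j$. The partitions are nested, and $g_i$ varies by at most $2^{-j}c$ on a cell of level $j$. Let

$$n=\lceil\log_2(c/\beta)\rceil,\qquad \ell=n+1,$$

so that $\beta/2<2^{-n}c\le\beta$. For $X\subseteq\mathcal A$, let $N_k(X)$ be the number of cells of level $k$ that meet $X$. For $0\le j\le k$, define

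$$\Gamma_{j,k}(X)=\sum_{P\in\mathcal P_j}\sqrt{N_k(X\cap P)},$$

and set

$$N(X)=N_n(X),\qquad \Gamma(X)=\max_{j\le k,\ j+k=n}\Gamma_{j,k}(X).\tag{2}$$

Thus $N$ is a covering number at scale $\beta/L$, while $\Gamma$ ranges over pairs of scales whose product is about $c\beta/L^2$. Both are monotone in $X$, and $\sqrt N\le\Gamma\le N$.

### B. The estimator

For two sequences $\mathbf x=(x_0,\dots,x_J)$ and $\mathbf y=(y_0,\dots,y_J)$ of vectors, let

$$H(\mathbf x,\mathbf y)=\sum_{j+k=J}\langle x_j,y_k\rangle-\sum_{j+k=J-1}\langle x_j,y_k\rangle.\tag{3}$$

**Lemma 1.** *If $x_j=x+e_j$ and $y_j=x+e'_j$ for all $j$, then*

$$H(\mathbf x,\mathbf y)=\|x\|^2+\langle x,e_J+e'_J\rangle+H(\mathbf e,\mathbf e').$$

*If also $\|e_j\|,\|e_j'\|\le2^{-j}c$ for all $j$, then $|H(\mathbf e,\mathbf e')|\le(3J+1)2^{-J}c^2$.*

Noise-free Nadaraya-Watson averages around $a$ with bandwidths $2^{-j}c/L$ satisfy this error bound with $x=g_i(a)$. So do the values of $g_i$ at arbitrary points of the cells that contain $a$. We use the latter, since this requires only one safe point per cell.

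Let $J\ge0$ be the smallest integer with $6(3J+1)2^{-J}c\le\beta$, and note that $J\ge n+1$. Put

$$\Lambda=\ln\frac{28qD^4}{\delta},\qquad B=\Big\lceil\frac{7200\,\sigma^2\Lambda}{\beta^2}\Big\rceil,\qquad W=\frac{24(2J+1)\,\sigma^2\sqrt{\Lambda(m+\Lambda)}}{c\beta}.$$

We measure only on a growing set $Z\subseteq\mathcal A$ of *anchors*, whose pairwise distances exceed $\beta/(2L)$. Each anchor keeps two separate batches of measurements. To *fill $z$ to $\kappa$* means to experiment at $z$ until each of its batches has size at least $\lceil\kappa\rceil$. A new anchor $a$ is processed as follows.

**Procedure Estimate$(a)$.**

1. Add $a$ to $Z$ and fill $a$ to $B$.
2. For $j=0,\dots,J$, let $P_j$ be the cell of level $j$ that contains $a$, and let $z_j$ be the oldest anchor in $P_j$.
3. For each pair $j\le k$ with $j+k\in\{J-1,J\}$, put $\nu=N_k(Z\cap P_j)$. Fill $z_j$ to $W\sqrt\nu$ and fill $z_k$ to $W/\sqrt\nu$.
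4. For each $i$, let $x_j$ and $y_j$ be the means of the $g_i$-measurements in the first and second batch of $z_j$. Record
$$H_i(a)=H(\mathbf x,\mathbf y),\qquad \underline g_i(a)=\sqrt{H_i(a)_+}-\beta/2.$$
5. Record the mean reward $\hat f(a)$ of the first batch of $a$.

Since $J\ge n+1$, a cell of level $J$ contains at most one anchor, so $z_J=a$. Step 3 makes the product of the two batch sizes in every term of (3) at least $W^2$. The more fine cells share a coarse anchor, the more of the work moves to that anchor. The rule needs no knowledge of which cells will later prove safe.

**Lemma 2.** *Let Assumptions 2 and 3 hold, and let the anchors be chosen adaptively. With probability at least $1-\delta$, all anchors $a$ and all $i$ satisfy*

$$|\hat f(a)-f(a)|\le\frac\beta2,\qquad \big|H_i(a)-\|g_i(a)\|^2\big|\le\frac\beta2\max\{c,\|g_i(a)\|\}.$$

*On this event, every anchor $a\in\mathcal S$ satisfies*

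$$\|g_i(a)\|-\beta\le\underline g_i(a)\le\|g_i(a)\|.\tag{4}$$

**Lemma 3.** *Processing a set $Z$ of anchors, in any order, takes*

$$T\lesssim\frac{\sigma^2\Lambda}{\beta^2}N(Z)+\ell^{2+d/2}\,\frac{\sigma^2\sqrt{m\Lambda}}{c\beta}\,\Gamma(Z)$$

*experiments.*

### C. The algorithm

As in [1], [3], lower confidence bounds are propagated with the Lipschitz constant:

$$S=S_0\cup\bigcap_{i=1}^q\bigcup_{z\in Z}\big\{a\in\mathcal A:\ \underline g_i(z)-L\|a-z\|\ge c_i\big\}.\tag{5}$$

**Algorithm 1.**

1. Set $Z=\varnothing$ and $S=S_0$.
2. While some $a\in S$ is farther than $\beta/(2L)$ from every anchor, run Estimate$(a)$ and update $S$ by (5).
3. Return an anchor $\hat a$ that maximizes $\hat f$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 always stops. With probability at least $1-\delta$, it satisfies (1) and*

$$T\lesssim\frac{\sigma^2\Lambda}{\beta^2}N(\mathcal S)+\ell^{2+d/2}\,\frac{\sigma^2\sqrt{m\Lambda}}{c\beta}\,\Gamma(\mathcal S).\tag{6}$$

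*Remark 2.* A batch is stored as a running mean and a counter. An experiment costs $O(qm)$ arithmetic operations, and evaluating (3) for a new anchor costs $O(qm\ell)$. With running maxima, updating (5) costs $O(qdD)$ per anchor. None of these costs grows as measurements accumulate.

### D. The lower bound

We call $\mathcal A$ *$\beta$-connected* if its diameter is at least $6\beta/L$ and any two of its points are joined by a chain in $\mathcal A$ with steps of length at most $\beta/L$.

**Theorem 2.** *Let $\mathcal A$ be any $\beta$-connected set, and let $m\ge1$ and $\delta\le1/10$. For every $(\beta,\delta)$-correct learner, there is an instance with one constraint $g\colon\mathcal A\to\mathbb R^m$, threshold $c$, and independent $\mathcal N(0,\sigma^2I)$ noise on which*

$$\mathbb E[T]\gtrsim\frac{\sigma^2\ln(1/\delta)}{\beta^2}N(\mathcal A)+\frac{\sigma^2\sqrt{m\ln(1/\delta)}}{c\beta}\,\Gamma(\mathcal A).\tag{7}$$

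*This remains true if unsafe experiments are allowed and only $\hat a$ must be safe.*

For $q=1$ and $\delta\le\min\{1/10,1/D\}$, we have $\Lambda\asymp\ln(1/\delta)$. Since $\mathcal S\subseteq\mathcal A$, the bounds then differ only by the factor $\ell^{2+d/2}$ in the second term. Up to logarithms, the two terms are equal at the *critical dimension*

$$m_*(\mathcal A)=\Big(\frac{c\,N(\mathcal A)}{\beta\,\Gamma(\mathcal A)}\Big)^2.$$

For $m\le m_*\ell^{-(d+4)}$, the first term dominates and the bounds agree up to a constant.

## V. Evaluation

We evaluate the bounds analytically on three parameter sets. We have not optimized the constants, and we report no simulations.

### A. Cubes

Let $\mathcal A$ be a uniform grid on $[0,1]^d$ with spacing at most $\beta/L$, where $c\le L$ and $\beta\le L/6$. Then $N_k\asymp(2^kL/c)^d$ for $0\le k\le n$. A cell of level $j$ contains $2^{d(k-j)}$ cells of level $k$. Together with the Cauchy-Schwarz inequality, this gives

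$$2^{-d(k-j)/2}N_k\le\Gamma_{j,k}\le\sqrt{N_jN_k}.\tag{8}$$

Hence $\Gamma\asymp L^d(c\beta)^{-d/2}$, and Theorems 1 and 2 yield the following.

**Corollary 1.** *On this grid, the optimal number of experiments is, up to logarithmic factors,*

$$\sigma^2L^d\Big(\beta^{-(d+2)}+\sqrt m\,(c\beta)^{-(d+2)/2}\Big),$$

*and $m_*\asymp(c/\beta)^{d+2}$.*

Table I compares this with the guarantees obtained by using the earlier estimators on a $\beta$-net.

*Table I. Number of experiments on the cube for $L=c=\sigma=1$, without logarithms.*

| Estimator | Experiments | Scalar rate is kept for |
|---|---|---|
| Norm of a local average, radius from [1, Lemma 1] | $m\,\beta^{-(d+2)}$ | $m\lesssim1$ |
| Quadratic estimator [8], [9] at each point | $\beta^{-(d+2)}+\sqrt m\,\beta^{-(d+1)}$ | $m\lesssim\beta^{-2}$ |
| Algorithm 1 (optimal) | $\beta^{-(d+2)}+\sqrt m\,\beta^{-(d+2)/2}$ | $m\lesssim\beta^{-(d+2)}$ |

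### B. Two sets with the same scalar cost

Let $L=c=1$ and $d\ge2$. Consider two subsets of the fine grid. The first is the rod $[0,1]\times[0,\sqrt\beta]^{d-1}$. The second is a mesh formed by the edges of a cubic lattice with spacing about $\sqrt\beta$. Both have $N\asymp\beta^{-(d+1)/2}$, so they are equally expensive under a scalar constraint.

On the rod, $N_jN_k\lesssim N$ for all pairs in (2). By (8), $\Gamma\asymp\sqrt N\asymp\beta^{-(d+1)/4}$, and this order is attained at $(j,k)=(0,n)$.

The mesh meets order $\beta^{-d/2}$ cells of size $\sqrt\beta$. The balanced pair therefore gives $\Gamma\asymp\beta^{-d/2}$, as for the whole cube. The cost of the constraint dimension is thus not determined by the scalar cost, and no single pair of scales can replace the maximum in (2).

## VI. Conclusion

The dimension of a norm constraint adds to the cost of safe learning and does not multiply it. Up to logarithms, the added cost is $\sigma^2\sqrt m\,\Gamma/(c\beta)$ on every $\beta$-connected parameter set. Since Theorem 2 permits unsafe experiments, this worst-case cost is already incurred by returning a safe, near-optimal parameter. Staying safe during exploration adds at most logarithmic factors.

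We have not determined the exact power of $\ln(c/\beta)$ in the second term. Our estimator also relies on the squared norm being a quadratic form, so forbidden regions of other shapes require a separate analysis.

## VII. Proofs

After replacing $\mathcal A$ by $L\mathcal A$, we assume $L=1$ throughout.

### A. Proof of Lemma 1

Expand (3) bilinearly. The two sums have $J+1$ and $J$ terms, so $\|x\|^2$ remains once. The terms that are linear in $\mathbf e$ add up to

$$\sum_{j=0}^J\langle e_j,x\rangle-\sum_{j=0}^{J-1}\langle e_j,x\rangle=\langle e_J,x\rangle,$$

and the same holds for $\mathbf e'$. The remainder is $H(\mathbf e,\mathbf e')$. Under the stated bounds, its absolute value is at most $(J+1)2^{-J}c^2+J2^{1-J}c^2=(3J+1)2^{-J}c^2$. ∎

### B. Proof of Lemma 2

We use two concentration inequalities and omit the index $i$ on the noise. First, let $(\eta_t)$ be predictable and $V>0$. With probability at least $1-2e^{-\Lambda}$,

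$$\Big|\sum_{p\le t}\langle\eta_p,\omega_p\rangle\Big|\le\sigma\sqrt{2V\Lambda}\quad\text{for all $t$ with }\sum_{p\le t}\|\eta_p\|^2\le V.\tag{9}$$

This is Ville's inequality for the supermartingales $\exp\sum_{p\le t}\big(\lambda\langle\eta_p,\omega_p\rangle-\lambda^2\sigma^2\|\eta_p\|^2/2\big)$ with $\lambda=\pm\sqrt{2\Lambda/(\sigma^2V)}$.

Second, let $(\alpha_t)$ be scalar and predictable, and put $v_t=\sum_{p\le t}\alpha_p^2$. By [1, Corollary 2], which builds on [15], with probability at least $1-e^{-\Lambda}$,

$$\Big\|\sum_{p\le t}\alpha_p\omega_p\Big\|^2\le2\sigma^2(1+v_t)\Big(\Lambda+\frac{m_i}2\ln(1+v_t)\Big)\quad\text{for all }t.\tag{10}$$

*1) Linear terms.* Whenever a batch mean is used, the size of the batch lies in

$$\mathcal K=\{B\}\cup\{\lceil W\nu^{\pm1/2}\rceil:\ \nu=1,\dots,D\}.$$

This set is deterministic and has at most $2D$ elements. Fix $z\in\mathcal A$, one of its two batches, and $\kappa\in\mathcal K$. There are at most $4D^2$ such choices. Let $I$ be the set of times of the first $\kappa$ measurements of that batch, or of all of them if there are fewer. Whether $t\in I$ is decided before experiment $t$.

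Put $U_t=\sum_{p\le t,\,p\in I}\omega_p$. If the batch reaches size $\kappa$, let $\bar\omega$ be the mean noise over $I$. For a fixed vector $v\ne0$, applying (9) with $\eta_t=v\mathbf 1_{t\in I}$ gives

$$|\langle v,\bar\omega\rangle|\le\|v\|\,\sigma\sqrt{2\Lambda/\kappa}.\tag{11}$$

For the reward, we require (11) with $v=1$. For constraint $i$, we require it for all nonzero vectors of the form $g_i(a)$ or $g_i(a')-g_i(a)$, of which there are at most $D^2$.

*2) Quadratic terms.* Applying (10) with $\alpha_t=\kappa^{-1/2}\mathbf 1_{t\in I}$ gives

$$\|U_t\|^2\le4\sigma^2\kappa(m+\Lambda)\quad\text{for all }t.\tag{12}$$

Now let $(I,\kappa,U,\bar\omega)$ belong to a first batch and $(I',\kappa',U',\bar\omega')$ to a second batch, at the same or at different parameters. There are at most $4D^4$ such pairs. Since $I$ and $I'$ are disjoint,

$$\langle U_t,U'_t\rangle=\sum_{p\le t}\langle\eta_p,\omega_p\rangle,\qquad\eta_p=\mathbf 1_{p\in I}U'_{p-1}+\mathbf 1_{p\in I'}U_{p-1},$$

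however the two batches are interleaved. The sequence $(\eta_p)$ is predictable. If (12) holds for both batches, then $\sum_p\|\eta_p\|^2\le8\sigma^2\kappa\kappa'(m+\Lambda)$. Applying (9) with this value of $V$ and dividing by $\kappa\kappa'$ gives

$$|\langle\bar\omega,\bar\omega'\rangle|\le4\sigma^2\sqrt{\frac{\Lambda(m+\Lambda)}{\kappa\kappa'}}.\tag{13}$$

The probability that any of these uses of (9) and (10) fails is at most

$$\big(8D^2+q(8D^4+4D^2+8D^4)\big)e^{-\Lambda}\le\delta.$$

*3) Combining the errors.* Suppose that (11)–(13) all hold. Every batch in use has size at least $B$, so the right-hand side of (11) is at most $\|v\|\beta/60$. This proves the claim for $\hat f$.

Fix an anchor $a$ and a constraint $i$. Let $x=g_i(a)$ and $b_j=g_i(z_j)-x$, so that $\|b_j\|\le2^{-j}c$ and $b_J=0$. The batch means are $x_j=x+b_j+\bar\omega_j$ and $y_j=x+b_j+\bar\omega_j'$. By Lemma 1,

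$$H_i(a)-\|x\|^2=H(\mathbf b,\mathbf b)+\Big[\langle x,\bar\omega_J+\bar\omega_J'\rangle+H(\mathbf b,\bar{\boldsymbol\omega}')+H(\bar{\boldsymbol\omega},\mathbf b)\Big]+H(\bar{\boldsymbol\omega},\bar{\boldsymbol\omega}').$$

We bound the three parts in absolute value.

- By Lemma 1 and the choice of $J$, the first is at most $c\beta/6$.
- By (11) and $\sum_j\|b_j\|\le2c$, the bracket is at most $(2\|x\|+8c)\beta/60\le\max\{c,\|x\|\}\beta/6$.
- The last consists of $2J+1$ inner products, each with $\kappa\kappa'\ge W^2$. By (13) and the choice of $W$, it is at most $c\beta/6$.

This proves the bound on $H_i(a)$. If $a\in\mathcal S$, then $\|x\|\ge c$, and

$$\Big|\sqrt{H_i(a)_+}-\|x\|\Big|\le\frac{\big|H_i(a)-\|x\|^2\big|}{\|x\|}\le\frac\beta2,$$

which gives (4). ∎

### C. Proof of Lemma 3

Fix a pair $(j,k)$ from step 3 and a cell $P\in\mathcal P_j$. Let $K=N_k(Z\cap P)$ for the final set $Z$. All requests of the form $W\sqrt\nu$ that this pair makes within $P$ go to the oldest anchor of $P$, and none exceeds $W\sqrt K$.

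Number the $K$ occupied cells of level $k$ in $P$ in the order in which they receive their first anchor. Requests of the form $W/\sqrt\nu$ go to the oldest anchors of these cells. A request in the $p$-th cell is made only when $\nu\ge p$, so it is at most $W/\sqrt p$. The largest requests of the two forms thus add up to at most

$$W\sqrt K+W\sum_{p=1}^Kp^{-1/2}\le3W\sqrt K.$$

The final size of a batch is its largest request, rounded up. There are $J+1$ pairs, so

$$T\le2(B+1)|Z|+6W(J+1)\max_{j\le k,\ j+k\in\{J-1,J\}}\Gamma_{j,k}(Z).\tag{14}$$

A cell of level $n+1$ contains at most one anchor, so $|Z|\le2^dN(Z)$.

Every cell has $2^d$ children. This gives $\Gamma_{j,k}\le2^{d/2}\Gamma_{j,k-1}$ for $j<k$. By the Cauchy-Schwarz inequality, it also gives $\Gamma_{j,k}\le2^{d/2}\Gamma_{j-1,k}$ for $1\le j\le k$. Each pair in (14) has $j+k\ge n$ and can be reduced to a pair in (2) by at most $J-n$ such steps. The maximum in (14) is therefore at most $2^{d(J-n)/2}\Gamma(Z)$.

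By minimality of $J$, we have $6(3J-2)2^{1-J}c>\beta\ge2^{-n}c$, and so $2^{J-n}<36J$. This implies $J\lesssim\ell$ and $2^{J-n}\lesssim\ell$. Using $\beta\le\sigma$, we obtain

$$T\lesssim\frac{\sigma^2\Lambda}{\beta^2}N(Z)+\ell^{2+d/2}\,\frac{\sigma^2(\sqrt{m\Lambda}+\Lambda)}{c\beta}\,\Gamma(Z).$$

Finally, $\Gamma\le N$ and $\ell^{2+d/2}\beta/c\lesssim1$, so the part containing the summand $\Lambda$ is absorbed by the first term. ∎

### D. Proof of Theorem 1

We work on the event of Lemma 2. The safety and optimality arguments follow the pattern of [1], [3].

*1) Safety.* Initially, $S=S_0\subseteq\mathcal S$. As long as $S\subseteq\mathcal S$, each new anchor is safe and satisfies (4). If $\underline g_i(z)-\|a-z\|\ge c_i$ for such an anchor $z$, then

$$\|g_i(a)\|\ge\|g_i(z)\|-\|a-z\|\ge c_i.$$

Hence (5) preserves $S\subseteq\mathcal S$. All experiments, and the output, are at anchors and are therefore safe.

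*2) Number of experiments.* Each iteration adds a new point of $\mathcal A$ to $Z$, so there are always at most $D$ iterations. Since $Z\subseteq\mathcal S$, Lemma 3 gives (6).

*3) Optimality.* At termination, every point of $S$ is within $\beta/2$ of an anchor. Suppose that $a\in R_\beta(S)\setminus S$. For each $i$, there is an $a'\in S$ with $\|g_i(a')\|-2\beta-\|a-a'\|\ge c_i$. For an anchor $z$ within $\beta/2$ of $a'$, (4) gives

$$\underline g_i(z)-\|a-z\|\ge\Big(\|g_i(a')\|-\frac{3\beta}2\Big)-\Big(\|a-a'\|+\frac\beta2\Big)\ge c_i.$$

Then $a\in S$ by (5), a contradiction. Thus $R_\beta(S)=S$, and monotonicity of $R_\beta$ gives $\bar R_\beta(S_0)\subseteq S$.

For any $a\in S$ and an anchor $z$ within $\beta/2$ of it,

$$f(\hat a)\ge\hat f(\hat a)-\frac\beta2\ge\hat f(z)-\frac\beta2\ge f(z)-\beta\ge f(a)-\frac{3\beta}2.$$

This proves (1). ∎

### E. Proof of Theorem 2

Put $u=\ln(1/\delta)$. Let $T^*$ be the supremum of $\mathbb E[T]$ over all instances of the kind stated in the theorem. We may assume that $T^*$ is finite.

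Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. If $p\ge0.65$ and $p'\le\delta\le1/10$, then

$$\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2\ge u/3.\tag{15}$$

We construct all functions on $\mathbb R^d$ and then restrict them to $\mathcal A$.

*1) Reduction to testing.* Let $\mathcal C\subseteq\mathcal A$ be a nonempty set of centers that are more than $7\beta$ apart. Define

$$f(a)=\big(3\beta-\operatorname{dist}(a,\mathcal C)\big)_+,\qquad\gamma=c-f/6,\qquad S_0=\{a\in\mathcal A:f(a)=0\}.$$

The function $\gamma$ is $\frac16$-Lipschitz, with values in $[c-\beta/2,c]\subseteq[c/2,c]$. We call a $1$-Lipschitz function $g$

- a *null* if $\|g\|=\gamma$;
- an *alternative at $z\in\mathcal C$* if $\|g\|\ge\gamma$ everywhere and $\|g(a)\|\ge c+3\beta$ whenever $\|a-z\|\le4\beta$.

**Lemma 4.** *The set $S_0$ is a valid seed for all nulls and alternatives. The event $\{f(\hat a)=0\}$ has probability at least $1-\delta$ under every null and at most $\delta$ under every alternative.*

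*Proof.* Let $z\in\mathcal C$. Since $\mathcal A$ is $\beta$-connected, there is a chain with steps of length at most $\beta$ from $z$ to a point at distance at least $3\beta$ from $z$. Stop the chain at the first such point $b$. Then $\|b-z\|<4\beta$, so $b$ is more than $3\beta$ from every other center. Hence $b\in S_0$, and $S_0$ is nonempty. On $S_0$ we have $\|g\|\ge\gamma=c$.

Under a null, the safe set is exactly $S_0$, so a safe output has $f(\hat a)=0$.

Under an alternative at $z$, every point of the chain has $\|g\|\ge c+3\beta$. Following the chain backwards from $b$ shows that $z\in\bar R_\beta(S_0)$. Since $f(z)=3\beta$, (1) forces $f(\hat a)\ge\beta$. ∎

This lemma is the only place where correctness is used. It does not use safety of the experiments.

*2) The first term.* Let $\mathcal C$ be a maximal subset of $\mathcal A$ with pairwise distances above $24\beta$. The balls of radius $24\beta$ around $\mathcal C$ cover $\mathcal A$, so $|\mathcal C|\gtrsim N(\mathcal A)$.

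For a unit vector $e\in\mathbb R^m$, the function $\gamma e$ is a null, and

$$\Big(\gamma(a)+\tfrac12\big(12\beta-\|a-z\|\big)_+\Big)e$$

is an alternative at $z$. Let $T_z$ count the experiments within $12\beta$ of $z$. Each of them has relative entropy at most $18\beta^2/\sigma^2$ between the two instances. All other experiments have relative entropy zero.

By the change-of-measure inequality [16, Lemma 1], the expected sum of these relative entropies under the null is at least the $\mathrm{kl}$-divergence between the two probabilities of any event determined at stopping. Lemma 4 and (15) thus give $\mathbb E[T_z]\ge\sigma^2u/(54\beta^2)$ under the null. Summing over $z$ yields

$$T^*\gtrsim\sigma^2uN(\mathcal A)/\beta^2.\tag{16}$$

For $m=1$, this implies (7), because $\Gamma\le N$, $\beta\le c$ and $u\ge1$. From now on, let $m'=m-1\ge1$.

*3) Instances for the second term.* Let $(j,k)$ attain the maximum in (2) for $\mathcal A$. Put $r=2^{-j}c$ and $s=2^{-k}c$. Then

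$$\beta/2<s\le r\le c,\qquad c\beta/2<rs\le c\beta.$$

Sort the cells of each level into classes by their lattice index modulo $M=\lceil531\sqrt d\rceil+1$. Distinct cells of one class are more than $530$ cell diameters apart.

In each $P\in\mathcal P_j$ that meets $\mathcal A$, take the class of level-$k$ cells with the most members meeting $\mathcal A\cap P$. Choose one point of $\mathcal A$ from each such member. This gives a set $\mathcal C_P$ whose size $K_P$ satisfies

$$M^{-d}N_k(\mathcal A\cap P)\le K_P\le N_k(\mathcal A\cap P).$$

Among the level-$j$ cells that meet $\mathcal A$, let $\mathcal Q$ be the class with the largest $\sum_P\sqrt{K_P}$. Then

$$\sum_{P\in\mathcal Q}\sqrt{K_P}\gtrsim\Gamma(\mathcal A),\qquad\sum_{P\in\mathcal Q}K_P\le N(\mathcal A).\tag{17}$$

We now use the centers $\mathcal C=\bigcup_{P\in\mathcal Q}\mathcal C_P$, which are more than $530s>7\beta$ apart. For $P\in\mathcal Q$ and $z\in\mathcal C_P$, define a coarse and a fine bump:

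$$\phi_P(a)=\tfrac14\min\big\{r,\ (265r-\operatorname{dist}(a,P))_+\big\},$$

$$\chi_z(a)=\tfrac14\min\big\{256s,\ (264s-\|a-z\|)_+\big\}.$$

The sets $\{\phi_P>0\}$ are open and pairwise disjoint, and so are the sets $\{\chi_z>0\}$. Wherever $\chi_z>0$, we have $\phi_P=r/4$.

Let $\phi=\sum_P\phi_P$. For unit vectors $\xi_P\in\{\pm1/\sqrt{m'}\}^{m'}$ and $z\in\mathcal C_P$, put

$$g^0=\Big(\sqrt{\gamma^2-\phi^2},\ \sum_{P'\in\mathcal Q}\phi_{P'}\xi_{P'}\Big),\qquad g^z=g^0+(0,\ \chi_z\xi_P).$$

These functions are $1$-Lipschitz, by the following three bounds.

- On $[c/2,c]\times[0,c/4]$, the partial derivatives of $\sqrt{x^2-y^2}$ are at most $2/\sqrt3$ and $1/\sqrt3$ in absolute value. Since $\phi=\max_P\phi_P$ is $\frac14$-Lipschitz, the first coordinate has Lipschitz constant at most $(\frac13+\frac14)/\sqrt3<\frac12$.
- The map $\sum_P\phi_P\xi_P$ is $\frac14$-Lipschitz, because a segment that joins two different sets $\{\phi_P>0\}$ passes through a zero of $\phi$.
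- The map $\chi_z\xi_P$ is $\frac14$-Lipschitz.

By construction $\|g^0\|=\gamma$, so $g^0$ is a null. Moreover, $\|g^z\|^2=\gamma^2+2\phi\chi_z+\chi_z^2\ge\gamma^2$. If $\|a-z\|\le4\beta<8s$, then $\chi_z(a)=64s$, and

$$\|g^z(a)\|^2\ge(c-\beta/2)^2+32rs\ge c^2+15c\beta\ge(c+3\beta)^2.$$

So $g^z$ is an alternative at $z$.

Draw the vectors $\xi_P$ independently and uniformly. Let $\mathbb P_0$ and $\mathbb P_z$ be the resulting laws of the interaction under $g^0$ and $g^z$. The bounds of Lemma 4 hold for these mixtures, and $\mathbb E_0[T]\le T^*$.

*4) A divergence bound.* For a vector $v$, let $Q_v=\frac12\mathcal N(v,I)+\frac12\mathcal N(-v,I)$.

**Lemma 5.** *If $\|v\|,\|w\|\le\rho\le1$, then $\mathrm{KL}(Q_v\|Q_w)\le5\rho^2\|v-w\|^2$.*

*Proof.* The density of $Q_v$ with respect to $\mathcal N(0,I)$ is $p_v(y)=e^{-\|v\|^2/2}\cosh\langle v,y\rangle\ge e^{-1/2}$. Under $\mathcal N(0,I)$, we have $\mathbb E[p_vp_w]=\cosh\langle v,w\rangle$. Bounding relative entropy by the $\chi^2$-divergence and expanding $\cosh$ gives

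$$\mathrm{KL}(Q_v\|Q_w)\le e^{1/2}\,\mathbb E\big[(p_v-p_w)^2\big]=e^{1/2}\sum_{h\ge1}\frac{\|v^{\otimes2h}-w^{\otimes2h}\|^2}{(2h)!}.$$

By telescoping, $\|v^{\otimes2h}-w^{\otimes2h}\|\le2h\rho\|v-w\|$. The claim follows from $\sum_{h\ge1}(2h)^2/(2h)!=e$ and $e^{3/2}<5$. ∎

*5) The cost of one coarse cell.* Let $T_P$ count the experiments with $\phi_P(a_t)>0$. With $\varepsilon=10^{-5}$, put

$$t_P=\frac{\varepsilon\sigma^2\sqrt{m'uK_P}}{rs},\qquad\rho_P^2=\frac{65^2r^2t_P}{\sigma^2m'}.$$

**Lemma 6.** *If $\rho_P\le1$, then $\mathbb E_0[T_P]\ge t_P/8$.*

*Proof.* Suppose otherwise. Let $T_z$ now count the experiments with $\chi_z(a_t)>0$. Since $\sum_{z\in\mathcal C_P}T_z\le T_P$, some $z\in\mathcal C_P$ has $\mathbb E_0[T_z]<t_P/(8K_P)$. Fix this $z$ and consider the event

$$E=\{f(\hat a)=0,\ T_P\le t_P,\ T_z\le t_P/K_P\}.$$

By Lemma 4 and Markov's inequality, $\mathbb P_0(E)\ge3/4-\delta\ge0.65$ and $\mathbb P_z(E)\le\delta$.

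We remove the adaptivity by drawing the relevant data in advance. Let $\theta=0$ stand for $g^0$ and $\theta=1$ for $g^z$. Given $\xi_P$, draw two lists of independent Gaussian vectors with covariance $\sigma^2I$:

- $\lfloor t_P\rfloor$ vectors with mean $\frac r4\xi_P$;
- $\lfloor t_P/K_P\rfloor$ vectors with mean $(\frac r4+64\theta s)\xi_P$.

For an experiment at a point $a$ with $\phi_P(a)>0$, put

$$\alpha_2=\frac{\chi_z(a)}{64s},\qquad\alpha_1=\frac{4\phi_P(a)}r-\alpha_2.$$

These weights are nonnegative and sum to at most one. Take the next unused vector $X$ from the first list. If $\alpha_2>0$, also take the next unused vector $Y$ from the second. As the last $m'$ coordinates of the measurement, return $\alpha_1X+\alpha_2Y$ plus independent Gaussian noise of covariance $\sigma^2(1-\alpha_1^2-\alpha_2^2)I$. Given the instance and the past, this answer has law

$$\mathcal N\big((\phi_P(a)+\theta\chi_z(a))\xi_P,\ \sigma^2I\big),$$

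as required. The reward, the first coordinate, and all experiments with $\phi_P(a)=0$ can be simulated without knowing $\theta$ or $\xi_P$.

If the learner requests more vectors than a list holds, then $E$ has failed. Thus $E$ is determined by the two lists and by independent randomness whose law does not depend on $\theta$. By data processing and (15), the relative entropy of the lists under $\theta=0$ with respect to $\theta=1$ is at least $u/3$.

On the other hand, the $m'$ coordinates of the lists are independent. After division by $\sigma$, the entries in one coordinate have joint law $Q_{v_\theta}$, where

$$\|v_\theta\|^2\le\frac{t_P\big((r/4)^2+(r/4+64s)^2\big)}{\sigma^2m'}\le\rho_P^2,\qquad\|v_1-v_0\|^2\le\frac{64^2s^2t_P}{K_P\sigma^2m'}.$$

By Lemma 5, the relative entropy of the lists is at most

$$5m'\rho_P^2\,\frac{64^2s^2t_P}{K_P\sigma^2m'}=5\cdot65^2\cdot64^2\,\varepsilon^2u<\frac u{100}.$$

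This is a contradiction. ∎

*6) Summation.* If $\rho_P>1$, then

$$t_P=\frac{t_P^2}{t_P}<\frac{65^2r^2\,t_P^2}{\sigma^2m'}=\frac{65^2\varepsilon^2\sigma^2uK_P}{s^2}\le\frac{\sigma^2uK_P}{\beta^2}.$$

We use this bound for the cells with $\rho_P>1$ and Lemma 6 for the others. Since $\sum_PT_P\le T$, (16) and (17) give

$$\sum_{P\in\mathcal Q}t_P\le8\,\mathbb E_0[T]+\frac{\sigma^2uN(\mathcal A)}{\beta^2}\lesssim T^*.$$

By (17), together with $rs\le c\beta$ and $m'\ge m/2$,

$$\sum_{P\in\mathcal Q}t_P\gtrsim\frac{\sigma^2\sqrt{mu}}{c\beta}\,\Gamma(\mathcal A).$$

Combining these two bounds with (16) proves (7). ∎
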